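# A Short Proof and a Correction of the Subsampling Limit Theorem for Elastic-Net Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subsampling makes regression on massive data affordable by replacing the full sample with a small weighted one. For smooth Elastic-net regression, Yu, Dou, Chen and Yan (2023) state that the estimator from a subsample of size $C$ approaches the full-sample estimator at rate $C^{-1/2}$ and is asymptotically normal. We analyze this estimator through one exact linear equation, which needs no preliminary consistency proof and has no Taylor remainder. The statements as printed turn out to be false, even for Gaussian data. Our argument gives a necessary and sufficient condition for each, and so proves them in every case in which they are true. For uniform sampling, leverage sampling, and models with an intercept and Gaussian noise, the original assumptions suffice.

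## 1. Introduction

When a data set is too large to fit directly, one can draw rows at random, weight them by their inverse probabilities, and fit the model to the result. The subsampling probability (SSP) is usually chosen to minimize an asymptotic variance, so the method rests on a limit theorem.

Zhu et al. (2015) gave such a theorem for ordinary least squares, and Li and Niu (2022) treated a subsampled ridge estimator. These criteria are quadratic, so the error solves a linear system. For non-quadratic criteria, the established route is that of Wang, Zhu and Ma (2018) for logistic regression and Wang, Zou and Wang (2022) for general M-estimators. One proves convergence of the criterion, deduces consistency on a compact parameter space, expands around the full-sample estimator, bounds the remainder, and applies a central limit theorem.

Yu et al. (2023) consider the Elastic-net of Zou and Hastie (2005), smoothing the $L_1$ penalty so that Taylor expansion becomes available. Their main result is asymptotic normality (their Theorem 3), accompanied by the rate $C^{-1/2}$ (their Theorem 2). Their proofs are in a supplement that we have not seen, so we compare our argument with the route just described.

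**These two statements cannot be proved as printed, because they are false.** Their assumptions control the covariates but not the residuals. Our contributions are as follows.

1. *A shorter proof.* The linear system of the quadratic case survives the non-quadratic penalty, at the cost of a bounded diagonal matrix. Convergence of the criterion, compactness, preliminary consistency and the Taylor remainder all drop out. We cite only the law of large numbers and the classical central limit theorems.
2. *The exact range of validity.* Under the first two assumptions of Yu et al., consistency always holds. We characterize when the stated rate and the normality theorem hold.
3. *The printed assumptions.* We show that they suffice in the standard settings, and give two examples where they do not.

The tools are familiar. Comparing the optimality conditions of a sketched problem and the full problem is standard in deterministic error bounds (Pilanci and Wainwright, 2015; see Yang and Li, 2023, for penalized problems). Our lower bound on the variance uses the Cauchy–Schwarz inequality that underlies optimal SSPs (Wang, Zhu and Ma, 2018). The extra moment conditions in our corollaries are conditions M2 and M3 of Zhu et al. (2015).

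In §2 we fix the model. In §3 we state the results, in §4 we give the counterexamples, and in §5 we discuss the scope. The results of §3 are proved in the Supplementary Materials below.

## 2. Problem Setup

The data $\mathcal F_N=\{(x_n,y_n)\}_{n=1}^N$ are independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where $x$ is not almost surely zero and

$$y=x^\top\beta_0+\sigma\epsilon,\qquad \sigma>0.$$

The noise is white, which we take to mean $E(\epsilon\mid x)=0$ and $E(\epsilon^2\mid x)=1$. The dimension $p$ and the parameters $\lambda>0$, $\eta\in(0,1)$ and $\alpha>0$ are fixed.

**Smooth Approximation.** Let $|t|_\alpha=\alpha^{-1}\{\log(1+e^{-\alpha t})+\log(1+e^{\alpha t})\}$, as in Schmidt et al. (2007). The penalty and the full-sample estimator are

$$R(\beta)=\frac{\lambda(1-\eta)}2\|\beta\|^2+\lambda\eta\sum_{j=1}^p|\beta_j|_\alpha,\qquad
\widehat\beta=\arg\min_\beta\Big\{\frac12\sum_{n=1}^N(x_n^\top\beta-y_n)^2+R(\beta)\Big\}.$$

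Put $\ell=\lambda(1-\eta)$ and $\kappa=1+\eta\alpha/\{2(1-\eta)\}$. The second derivative of $|t|_\alpha$ is $2\alpha e^{\alpha t}/(1+e^{\alpha t})^2\in(0,\alpha/2]$. The mean value theorem in each coordinate therefore gives, for all $\beta,\beta'$,

$$\nabla R(\beta')-\nabla R(\beta)=D(\beta'-\beta),\qquad D\text{ diagonal with entries in }[\ell,\kappa\ell].\tag{2.1}$$

**Notation.** We write $\langle z\rangle=N^{-1}\sum_n z_n$ for full-sample averages, and use the operator norm for matrices. Limits are taken as $N\to\infty$ along a sequence $C=C_N\to\infty$. The symbols $P_*,E_*$ are conditional on $\mathcal F_N$, while $O_P,o_P$ refer to the joint law. Note that $P(A)\to0$ if and only if $P_*(A)\to0$ in probability. *Conditional convergence in distribution* means that the Prokhorov distance from the conditional law to the limit is $o_P(1)$.

## 3. Main Results: Exact Linearization and Asymptotic Properties

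The SSP $\pi_1,\dots,\pi_N>0$ may depend on all of $\mathcal F_N$.

> **Algorithm 1** (Yu et al., 2023).
>
> **Subsampling:** Draw indices $J_1,\dots,J_C$ independently with law $\pi$.
>
> **Estimation:** Return the minimizer $\widetilde\beta$ of $\ \frac1{2C}\sum_{c}\pi_{J_c}^{-1}(x_{J_c}^\top\beta-y_{J_c})^2+R(\beta)$.

Let $J$ be one draw and put $w_n=1/(N\pi_n)$, so that $E_*(w_Jz_J)=\langle z\rangle$. Define

$$e_n=x_n^\top\widehat\beta-y_n,\qquad \xi_n=w_ne_nx_n,\qquad m=E_*\xi_J=\langle ex\rangle,\qquad s=\frac1C\sum_c(\xi_{J_c}-m),$$

$$G=\langle xx^\top\rangle,\qquad \widetilde G=\frac1C\sum_c w_{J_c}x_{J_c}x_{J_c}^\top,$$

$$Q=\frac1{N^2}\sum_n\frac{\|x_n\|^4}{\pi_n},\qquad T=E_*\|\xi_J\|^2=\frac1{N^2}\sum_n\frac{e_n^2\|x_n\|^2}{\pi_n}.$$

**Lemma 1.** *For every data set and subsample there is a matrix $D$ as in (2.1) such that*

$$(\widetilde G+D/N)(\widetilde\beta-\widehat\beta)=-s.\tag{3.1}$$

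*Moreover, $E_*\|\widetilde G-G\|^2\le Q/C$ and $E_*\|s\|^2\le T/C$.*

Equation (3.1) reduces the study of $\widetilde\beta$ to that of the sample mean $s$. We use it under the first two assumptions of Yu et al.

**Assumption 1.** $\langle\|x\|^2\rangle=O_P(1)$.

**Assumption 2.** $Q=O_P(1)$.

By the strong law, Assumption 1 forces $E\|x\|^2<\infty$, so $G\to\Sigma:=E(xx^\top)$ almost surely. Let $\mu$ be the smallest positive eigenvalue of $G$. The $x_n$ lie in the range of $\Sigma$ almost surely, so $\mu$ tends to the smallest positive eigenvalue of $\Sigma$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. The matrix $\Sigma$ may be singular.*

*(i) For all $C$ and $\Delta>0$, whenever $G\ne0$,*

$$P_*\big(\|\widetilde\beta-\widehat\beta\|\ge C^{-1/2}\Delta\big)\le\frac4{\mu^2}\Big(\frac QC+\frac{\kappa^2T}{\Delta^2}\Big).\tag{3.2}$$

*(ii) The estimator is consistent, with $\widetilde\beta-\widehat\beta=O_P(C^{-1/4})$.*

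*(iii) The rate $\widetilde\beta-\widehat\beta=O_P(C^{-1/2})$ holds along every sequence $C\to\infty$ if and only if $T=O_P(1)$.*

Given $\tau>0$, the bound (3.2) is below $\tau$ when $\Delta^2=8\kappa^2(T+1)/(\mu^2\tau)$ and $C>8Q/(\mu^2\tau)$. This is the inequality in Theorem 2 of Yu et al., with explicit data-dependent constants. They stay bounded in probability when $T$ does.

**Corollary 1.** *Let Assumptions 1 and 2 hold. If $\pi$ depends only on the covariates and $N^{-2}\sum_n\pi_n^{-1}\|x_n\|^2=O_P(1)$, then $T=O_P(1)$.*

We turn to normality. With $g=\nabla R(\widehat\beta)$ and $M=G+\nabla^2R(\widehat\beta)/N$, Yu et al. use the variance $V=M^{-1}V_0M^{-1}$, where

$$V_0=\frac1{CN^2}\Big[\sum_n\pi_n^{-1}e_n^2x_nx_n^\top+gg^\top+\sum_ne_n(gx_n^\top+x_ng^\top)\Big].$$

The first-order condition for $\widehat\beta$ reads $m=-g/N$. Substituting it gives

$$CV=M^{-1}\Gamma M^{-1},\qquad \Gamma:=\operatorname{Cov}_*(\xi_J),\qquad \operatorname{tr}\Gamma=T-\|m\|^2.\tag{3.3}$$

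If $\Sigma$ is singular, then so is $V$, and $V^{-1/2}$ is undefined. Assuming $\Sigma$ positive definite therefore loses nothing. Put $T(t)=E_*[\|\xi_J\|^2\,1\{\|\xi_J\|>t\}]$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\Sigma$ be positive definite. Then $V$ is invertible with probability tending to one. The conclusion*

$$V=O_P(C^{-1})\quad\text{and}\quad V^{-1/2}(\widetilde\beta-\widehat\beta)\to\mathcal N(0,I)\ \text{ conditionally in distribution}\tag{3.4}$$

*holds if and only if*

$$T=O_P(1)\quad\text{and}\quad T(\tau\sqrt C)=o_P(1)\ \text{ for every }\tau>0.\tag{3.5}$$

Theorem 3 of Yu et al. asserts (3.4) with the following assumption in place of (3.5).

**Assumption 3.** For some $\delta>0$, $\ N^{-2-\delta}\sum_n\pi_n^{-1-\delta}(\|x_n\|^2)^{2+\delta}=O_P(1)$.

The most direct repair is to replace $\|x_n\|^2$ here by $|e_n|\,\|x_n\|$. The assumption then says that $L:=E_*\|\xi_J\|^{2+\delta}=O_P(1)$. This gives (3.5), since $T\le L^{2/(2+\delta)}$ and $T(t)\le t^{-\delta}L$. Alternatively, one can keep Assumption 3 and control the rows whose covariates are near zero.

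**Assumption 4.** For some $\gamma>0$, $\ N^{-2-\gamma}\sum_n\pi_n^{-1-\gamma}\|x_n\|^{2+2\gamma}=O_P(1)$.

**Corollary 2.** *Let Assumptions 1–4 hold and let $\Sigma$ be positive definite. If $\pi$ depends only on the covariates, or if $E|\epsilon|^{2+2/\gamma}<\infty$, then (3.4) holds.*

In each of the following cases, Assumptions 1 and 2 imply the moment condition of Corollary 1, and Assumptions 1–3 imply Assumption 4 with $\gamma=\delta$.

- The model has an intercept, so that $\|x_n\|\ge1$.
- Sampling is uniform, so that higher moments bound lower ones.
- Sampling is by leverage, so that $w_n\|x_n\|^2\le p\|G\|$.

Thus (3.4) holds under the printed assumptions for uniform and leverage sampling, with only two moments of the noise. With an intercept it holds for every covariate-based SSP satisfying them. If the noise is also Gaussian, the SSP may depend on the responses.

## 4. Counterexamples

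Both examples have $p=1$ and satisfy Assumptions 1–3. Write $d=\widehat\beta-\beta_0$. Step 1 of the proof of Theorem 2 shows that $d\to0$, $m\to0$ and $M\to\Sigma=1$.

**Case 1: covariates near zero.** Let $x$ and $\epsilon$ be independent standard normal, and take $\pi_n\propto x_n^4$. Then $w_n=\langle x^4\rangle/x_n^4$ and $Q=\langle x^4\rangle\to3$. For $\delta=1/4$, the quantity in Assumption 3 is $\langle x^4\rangle^{5/4}\langle|x|^{-1/2}\rangle$, which has a finite limit. However,

$$T=\langle x^4\rangle\big\langle(d-\sigma\epsilon/x)^2\big\rangle\ge\langle x^4\rangle\Big\{\frac{\sigma^2}2\big\langle(\epsilon/x)^2\big\rangle-d^2\Big\}.$$

The ratios $\epsilon_n/x_n$ are Cauchy, so with probability tending to one some ratio exceeds $N^{7/8}$. Hence $T/\sqrt N\to\infty$ in probability, and the claimed rate fails by Theorem 1(iii).

Now take $C=\lceil\sqrt N\rceil$. Then $V=(T-m^2)/(CM^2)\to\infty$, while $\widetilde\beta-\widehat\beta\to0$ by Theorem 1(ii). So $V^{-1/2}(\widetilde\beta-\widehat\beta)\to0$ in probability, and both parts of (3.4) fail.

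**Case 2: heavy-tailed noise.** Let $x\equiv1$ and $y=\epsilon$, where $\epsilon$ is a $t_3$ variable scaled to unit variance. Take $\pi_n\propto(1+|y_n|)^{-1}$. Then $w_n=k(1+|y_n|)$, where $k=\langle(1+|y|)^{-1}\rangle$ has a positive limit. Assumptions 1–4 hold with $\delta=\gamma=1$, but

$$T\ge\tfrac k2\langle|y|^3\rangle-d^2Q\to\infty.$$

The claimed rate again fails. Both parts of (3.4) fail as in Case 1 when $C$ grows slowly enough that $T/C\to\infty$.

Consequently, neither Assumption 4 nor the either–or hypothesis can be deleted from Corollary 2.

## 5. Discussions

The proof is short because all nonlinearity lies in the penalty, whose curvature is bounded everywhere. The term $D/N$ in (3.1) is small wherever $\widetilde\beta$ may be, so the estimator need not be located before it is linearized.

Formula (3.3) also settles the design problem. Put $z_n=|e_n|\,\|M^{-1}x_n\|$ and suppose these numbers are positive. By Cauchy–Schwarz,

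$$C\operatorname{tr}V=N^{-2}\sum_n z_n^2/\pi_n-\|M^{-1}m\|^2\ \ge\ \langle z\rangle^2-\|M^{-1}m\|^2,$$

with equality exactly when $\pi_n\propto z_n$. Since $M$ and $m$ do not depend on $\pi$, the SSP that Yu et al. call pseudo-optimal is the exact minimizer of $\operatorname{tr}V$. Whether it satisfies Assumption 2 is a separate question, and we make no claim about their two-step algorithm.

## Supplementary Materials

Throughout, $u=\widetilde\beta-\widehat\beta$ and $d=\widehat\beta-\beta_0$, so that $e_n=x_n^\top d-\sigma\epsilon_n$. The proof of Theorem 2 consists of S1 and S3 alone.

### S1. Proof of Lemma 1

Divided by $N$, the first-order conditions for $\widetilde\beta$ and $\widehat\beta$ are

$$\widetilde Gu+s+m+\nabla R(\widetilde\beta)/N=0,\qquad m+\nabla R(\widehat\beta)/N=0.$$

Subtracting and using (2.1) gives (3.1). Given the data, $\widetilde G-G$ and $s$ are centered averages of $C$ independent terms. Before centering, each term has mean squared (Frobenius) norm $Q$ and $T$ respectively. The two bounds follow. ∎

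### S2. Proof of Theorem 1

Let $v$ be the orthogonal projection of $u$ on $S=\operatorname{span}\{x_n\}$. Both $s$ and the range of $\widetilde G$ lie in $S$, so $Du\in S$ by (3.1). Hence

$$\ell\|u\|^2\le u^\top Du=v^\top Du\le\kappa\ell\|v\|\|u\|.$$

If $\|\widetilde G-G\|\le\mu/2$, multiplying (3.1) by $u^\top$ gives $\frac\mu2\|v\|^2\le v^\top\widetilde Gv\le-v^\top s$. By Lemma 1 and Markov's inequality, therefore,

$$\|u\|\le2\kappa\|s\|/\mu\quad\text{outside an event of $P_*$-probability at most }4Q/(\mu^2C).\tag{S.1}$$

(i) Combine (S.1) with Markov's inequality and $E_*\|s\|^2\le T/C$.

(ii) Comparing the full-sample criterion at $\widehat\beta$ and at $0$ gives $\langle e^2\rangle\le\langle y^2\rangle+2R(0)/N=O_P(1)$. Split $\xi_n=\xi_n'+\xi_n''$, where $\xi_n'=\xi_n1\{|e_n|\le K\|x_n\|\}$. Then $E_*\|\xi_J'\|^2\le K^2Q$ and $E_*\|\xi_J''\|\le\langle e^2\rangle/K$, so

$$E_*\|s\|\le K\sqrt{Q/C}+2\langle e^2\rangle/K.$$

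Take $K=C^{1/4}$ and use (S.1).

(iii) Sufficiency follows from (i). For necessity, (3.1) and $\widetilde G+D/N=O_P(1)$ show that $\sqrt C\,s=O_P(1)$ along every sequence $C\to\infty$.

For fixed $N$, the ordinary central limit theorem gives $\sqrt C\,s\to\Gamma^{1/2}Z$ in distribution as $C\to\infty$, where $Z\sim\mathcal N(0,I)$ is independent of the data. Choose $C_N\ge N$ so that the two laws are within Prokhorov distance $1/N$. Then $\Gamma^{1/2}Z=O_P(1)$. Since $P_*(\|\Gamma^{1/2}Z\|^2\ge\|\Gamma\|)\ge P(|Z_1|\ge1)$, it follows that $\Gamma=O_P(1)$. Finally, $T=\operatorname{tr}\Gamma+\|m\|^2$ and $\|m\|^2\le\langle e^2\rangle\langle\|x\|^2\rangle=O_P(1)$. ∎

### S3. Proof of Theorem 2

We use the Lindeberg–Feller theorem (Feller, 1971, §XV.6, with the Cramér–Wold device) in the following form. For each $N$, let $\zeta_1,\dots,\zeta_C$ be independent and identically distributed in $\mathbb R^p$, with mean $0$ and covariance $I$, where $C\to\infty$. Then $C^{-1/2}\sum_c\zeta_c\to\mathcal N(0,I)$ if and only if

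$$E\big[\|\zeta_1\|^2\,1\{\|\zeta_1\|>\tau\sqrt C\}\big]\to0\quad\text{for every }\tau>0.$$

The version for conditional laws, with both limits in probability, follows by passing to almost surely convergent subsequences and restricting to rational $\tau$.

*Step 1: limits.* By Lemma 1 and Assumption 2, both $\widetilde G+D/N$ and $M$ tend to $\Sigma$ in probability. Applying (2.1) to $\widehat\beta$ and $\beta_0$, with diagonal matrix $D'$, turns the first-order condition for $\widehat\beta$ into

$$(G+D'/N)\,d=\sigma\langle\epsilon x\rangle-\nabla R(\beta_0)/N.$$

The right side tends to zero almost surely. Hence $d\to0$, and so $m=-\nabla R(\widehat\beta)/N\to0$.

*Step 2: no SSP makes the variance degenerate.* For a unit vector $v$ we have $|v^\top x|\ge(v^\top x)^2/\|x\|$, reading $0/0$ as $0$. Therefore

$$\begin{aligned}(v^\top\Gamma v)^{1/2}&\ge E_*|v^\top(\xi_J-m)|\ \ge\ \langle|e\,v^\top x|\rangle-\|m\|\\
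&\ge\sigma\,v^\top\big\langle|\epsilon|\,xx^\top/\|x\|\big\rangle v-\|d\|\langle\|x\|^2\rangle-\|m\|.\end{aligned}$$

The matrix average tends to $E(|\epsilon|xx^\top/\|x\|)$. This limit is positive definite, because $\Sigma$ is and $E(|\epsilon|\mid x)>0$. The other two terms do not depend on $v$ and tend to zero. By (3.3), $V$ is thus invertible with probability tending to one, and $(CV)^{-1}=O_P(1)$.

*Step 3: reduction to a sample mean.* By (3.3) and Step 1, $V=O_P(C^{-1})$ if and only if $T=O_P(1)$. We may therefore assume both. Then $s=O_P(C^{-1/2})$ by Lemma 1, so (3.1) and Step 1 give $u=-M^{-1}s+o_P(C^{-1/2})$. By Step 2,

$$V^{-1/2}u=\frac1{\sqrt C}\sum_c\zeta_c+o_P(1),\qquad \zeta_c=A(m-\xi_{J_c}),\qquad A=(CV)^{-1/2}M^{-1}.$$

Given the data, the $\zeta_c$ are independent and identically distributed, with mean $0$ and covariance $A\Gamma A^\top=I$. So the normal limit holds if and only if they satisfy Lindeberg's condition in probability.

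Finally, $A$, $A^{-1}$ and $m$ are $O_P(1)$. With probability arbitrarily close to one, for a constant $K$, each of $\|\zeta_1\|$ and $\|\xi_{J_1}\|$ is therefore at most $K$ times the other whenever it exceeds $K$. Hence Lindeberg's condition for $\zeta_1$ is equivalent to the second part of (3.5). ∎

### S4. Proofs of the Corollaries

Put $a_n=w_n\|x_n\|^2$. Then $T=\langle ae^2\rangle$ and $Q=\langle a\|x\|^2\rangle=E_*a_J^2$. Assumption 3 says that $E_*a_J^{2+\delta}=O_P(1)$, and Assumption 4 says that $\langle a^{1+\gamma}\rangle=O_P(1)$.

*Corollary 1.* Let $d'$ be the projection of $d$ on $S$. By the bound on $\langle e^2\rangle$ in S2,

$$\mu\|d'\|^2\le\langle(x^\top d)^2\rangle\le2\langle e^2\rangle+2\sigma^2\langle\epsilon^2\rangle=O_P(1).$$

Also $T\le2\|d'\|^2Q+2\sigma^2\langle a\epsilon^2\rangle$. Given the covariates, $\langle a\epsilon^2\rangle$ has mean $\langle a\rangle$, which is $O_P(1)$ by hypothesis. Markov's inequality finishes the proof. ∎

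*Corollary 2.* Let $b=\|d\|+\sigma=O_P(1)$. For $K\ge1$, put $h_n=\epsilon_n^2\,1\{|\epsilon_n|>K\|x_n\|>0\}$. Rows with $|\epsilon_n|\le K\|x_n\|$ have $\|\xi_n\|\le bKa_n$, and the other rows have $|e_n|\le b|\epsilon_n|$. Hence

$$T\le b^2K^2Q+b^2\langle ah\rangle,\qquad T(t)\le t^{-\delta}(bK)^{2+\delta}E_*a_J^{2+\delta}+b^2\langle ah\rangle.\tag{S.2}$$

We claim that $\langle ah\rangle$ is $O_P(1)$ for $K=1$ and $o_P(1)$ when $K\to\infty$. With $q=1+1/\gamma$, Hölder's inequality gives

$$\langle ah\rangle\le\langle a^{1+\gamma}\rangle^{1/(1+\gamma)}\langle h^q\rangle^{1/q}.$$

If $E|\epsilon|^{2q}<\infty$, then $Eh_1^q$ is finite and tends to zero as $K\to\infty$ by dominated convergence. The claim follows.

If instead $\pi$ depends only on the covariates, then given them $\langle ah\rangle$ has mean $\langle a\bar h\rangle$, where $\bar h_n=E(h_n\mid x_n)\le1$. Apply the same Hölder bound to $\bar h$, using $E\bar h_1^{\,q}\le Eh_1\to0$. The claim then follows from the conditional Markov inequality.

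Take $K=1$ in the first inequality of (S.2). In the second, take $K=\log C$ and $t=\tau\sqrt C$. This gives (3.5), and Theorem 2 applies. ∎
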